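# Simultaneous All-Pay Auctions with Budget Constraints Can Require Infinitely Many Uniform Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit equilibria of budget-constrained all-pay auctions are usually assembled from a few *pieces*, each a point mass or a uniform distribution on a line segment. Liu, Qin and Wang (2025) use at most three pieces, both for two items with asymmetric values and for three items with symmetric values and large budgets. They leave more general three-item games open. This paper shows that no construction with finitely many pieces covers all three-item games that have an equilibrium. We study an explicit family of two-player, three-item games with complete information, asymmetric values and a common budget $B$, and identify a critical budget $B^*$. We prove that: (1) at $B^*$, a Nash equilibrium exists and its marginals are unique, but they have infinitely many linear parts and unbounded densities; (2) at $B^*$, an $\varepsilon$-equilibrium needs $\Theta(\log(1/\varepsilon))$ pieces; and (3) as $B$ decreases to $B^*$, an exact equilibrium needs $\Theta(\log(1/(B-B^*)))$ pieces. The critical games come arbitrarily close to a game that Liu, Qin and Wang solve with one piece.

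## 1 Introduction

Two campaigns may agree on which state matters most and still rank the smaller states differently. Each has a fixed amount of money, and what it spends is lost whatever the result. Simultaneous all-pay auctions with budgets model this situation: each item goes to the higher bidder, all bids are paid, and a player's total bid may never exceed the budget.

Without budgets the items can be treated separately, and each equilibrium bid is uniform on an interval, apart from a possible atom at zero [Hillman and Riley, 1989; Baye et al., 1996]. Solutions with budgets have kept this form. The marginals found by Roberson and Kvasov [2012] for identical items consist of finitely many uniform parts and atoms.

The work closest to ours is that of Liu et al. [2025], who allow heterogeneous items and describe joint distributions made of at most three pieces. Their two-item results allow the players to value an item differently, while their three-item result (Theorem 6) requires symmetric values and large budgets. It is natural to hope that more pieces would handle any three-item game that has an equilibrium. We show that they do not.

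The difficulty is that a lower bound has to hold for every equilibrium. With symmetric values the auction is strategically equivalent to a zero-sum game, so one equilibrium constrains all the others. With asymmetric values this equivalence fails in general, and related games have equilibria with different payoffs [Kovenock and Roberson, 2021]. Our proof assumes no symmetry, continuity or monotonicity of the strategies.

### 1.1 Our contribution

Fix $q\in[4/5,1)$ and let $V=2+q/2$. The players value three items at $(V,1,q)$ and $(V,q,1)$, and both have budget $B$. Let $B^*=V(2+q)/(4-q)$. All implicit constants depend only on $q$.

- At $B=B^*$ we construct an equilibrium and prove that all equilibria have its marginals. Neither player has an equilibrium strategy with finitely many pieces. After rescaling, one such game has values $(24,10,8)$ and $(24,8,10)$ and budgets $21$.
- At $B=B^*$, each player needs $\Omega(\log(1/\varepsilon))$ pieces in every $\varepsilon$-equilibrium, and this order is attained.
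- For $B^*<B\le V$ we construct equilibria with finitely many pieces. The least possible number is $\Theta(\log(1/(B-B^*)))$ as $B\downarrow B^*$.

As $q\to1$, the critical games converge to the game with symmetric values $(5/2,1,1)$ and budgets $5/2$. Theorem 6 of Liu et al. gives that game an equilibrium with one piece. So their theorem cannot be extended to any open set of games containing this instance, even if any finite number of pieces is allowed.

### 1.2 Related work

Che and Gale [1998] solve the single-item auction with a common bid cap. Kvasov [2007] and Roberson and Kvasov [2012] treat identical items with equal and unequal budgets, respectively.

In the Colonel Blotto game, unspent money has no value. A standard method finds marginals by Lagrange multipliers and then couples them within the budget [Roberson, 2006; Kovenock and Roberson, 2021]. Perchet et al. [2022] determine when the marginals of the expected-budget relaxation can be coupled. Bichler and Ghosh [2026] give exact couplings, starting from uniform distributions on segments. Those marginals have one uniform part and at most one atom. With two battlefields, the number of steps in the solution grows as the budgets approach each other, but it is finite in each game [Gross and Wagner, 1950; Macdonell and Mastronardi, 2015].

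Self-similar strategies have appeared before. Ewerhart [2022] gives a fractal equilibrium of the chopstick auction, which also has a simple equilibrium. Gross [1957] designs a payoff function whose unique solution is a Cantor distribution. We know of no earlier all-pay auction with complete information, additive values, linear costs and finitely many items in which infinitely many pieces are forced on the marginals.

Our construction uses the Lagrangian method above, together with the matching of opposing types that submit equal bids, as in Amann and Leininger [1996]. Our lower bound is a weighted variant of the classical interchangeability argument for zero-sum games.

## 2 Preliminaries

We use the model of Liu et al. [2025]. Player $i\in\{1,2\}$, whose opponent is $-i$, has budget $B_i$ and value $v_{ij}$ for item $j$. The players simultaneously choose nonnegative bids whose sum is within budget. Utility is the total value of the items won minus the sum of the bids.

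The higher bid wins. A tie on item $j$ at the bid $\min\{B_1,B_2,v_{1j},v_{2j}\}$ goes to player $i$ if $\min\{B_i,v_{ij}\}>\min\{B_{-i},v_{-ij}\}$. A fair coin settles all other ties. A pair of mixed strategies is an *$\varepsilon$-equilibrium* if no deviation raises expected utility by more than $\varepsilon$. A Nash equilibrium is the case $\varepsilon=0$.

A strategy *has $n$ pieces* if it is a mixture of at most $n$ point masses and uniform distributions on line segments. Thus we count uniform parts of the distribution, and several of them may lie on one line.

Let $\mathcal G(q,B)$ be the game of Section 1.1, with $q\in[4/5,1)$. We use the constants
$$
r=\frac q2,\qquad \theta=\frac q4,\qquad \nu=\frac{1-q}{2-q},\qquad \omega=\frac{2+q}{4-q},\qquad d=1-\omega .
$$
They satisfy $\nu\le1/6$, $d\le1/8$ and
$$
V=2+r=2(1+\theta),\qquad B^*=V\omega>2,\qquad 1-q=(2-r)d,\qquad \omega-q=(1-r)d .
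$$

The item of value $V$ is the *main item*, and the other two are *side items*. A player's *favorite* is the side item he values at $1$. We write $(z,x,y)$ for bidding $B-z$ on the main item, $x$ on the favorite and $y$ on the other side item. This bid is feasible when $x,y\ge0$ and $x+y\le z\le B$. One player's $x$ competes with the other's $y$. We call $(0,0,0)$ the *corner*.

A player's *gain* is his utility minus $V-B$, namely
$$
z-x-y-V\,\mathbf 1[\text{loses main item}]+\mathbf 1[\text{wins favorite}]+q\,\mathbf 1[\text{wins other side item}].
$$
Player $i$'s random bid is $(Z_i,X_i,Y_i)$. Its right-continuous marginal distribution functions are $H_i,F_i,G_i$, in that order.

**Example.** Take $q=4/5$ and multiply all amounts by $10$. The values are $(24,10,8)$ and $(24,8,10)$, and the critical budget is $21$. In terms of the actual bids on the three items, let
$$
P_{-2}=\left(0,\tfrac{15}2,\tfrac{15}2\right),\quad P_{-1}=\left(16,\tfrac{13}6,\tfrac56\right),\quad P_k=\left(21-5^{-k},\ \tfrac56\,5^{-k},\ \tfrac16\,5^{-k}\right)\ \ (k\ge0).
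$$
Player 1 bids uniformly on $P_{-2}P_{-1}$ with probability $2/3$, and uniformly on $P_{k-1}P_k$ with probability $2^{-k}/6$ for each $k\ge0$. Player 2 does the same with the side items exchanged. This is the equilibrium of Section 3, and each player has utility $3$. From $k=1$ on, each piece is followed by one with a fifth of its length and half of its probability.

## 3 Nash Equilibrium with Budgets from $B^*$ to $V$

In this section we construct equilibria. Bids are indexed by a number $s>0$, and $1/\mu(s)$ will be the marginal value of money at the bid with index $s$.

Fix $\Lambda\in[1,\infty]$. Let $\mu(s)=1$ for $s\le1$. For $1<s<\Lambda$, let
$$
\mu(s)=r^k\,\frac{1-\theta^{l}}{1-\theta^{k+l}},\qquad k=\lceil\log_{1/q}s\rceil,\quad l=\lceil\log_{1/q}(\Lambda/s)\rceil,
$$
where $\theta^\infty=0$. Let $\mu(s)=0$ for all other $s$. Put $I=\int_0^\infty\mu$ and $B(\Lambda)=\frac VI\int_0^\infty\mu^2$.

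**Lemma 1.** *The function $\mu$ is nonincreasing and integrable, and*
$$
V\mu(s)=q\mu(qs)+\mu(s/q)\qquad(1<s<\Lambda). \tag{1}
$$
*The function $B(\Lambda)$ is continuous on $[1,\infty]$, with $B(1)=V$ and $B(\infty)=B^*$. For finite $\Lambda$ and $N=\lceil\log_{1/q}\Lambda\rceil$, we have $|B(\Lambda)-B^*|=O(2^{-N})$.*

Equation (1) makes the following bids exhaust the budget whenever $\mu(s)<1$.

**Lemma 2.** *Let each player draw $s\in(0,\Lambda)$ with density $\mu/I$ and bid*
$$
z(s)=\frac VI\int_s^\infty\mu(u)^2\,du,\qquad x(s)=\frac qI\int_s^\infty\mu(u)\mu(qu)\,du,\qquad y(s)=x(s/q).
$$
*This is a Nash equilibrium of $\mathcal G(q,B(\Lambda))$.*

Lemmas 1 and 2 give our upper bounds.

**Theorem 1.** *Fix $q\in[4/5,1)$.*

1. *The game $\mathcal G(q,B^*)$ has a Nash equilibrium.*
2. *For $0<\varepsilon\le1/2$, it has an $\varepsilon$-equilibrium with $O(\log(1/\varepsilon))$ pieces per player.*
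3. *For $B^*<B\le V$, the game $\mathcal G(q,B)$ has a Nash equilibrium with $O(\log(1/(B-B^*)))$ pieces per player.*

## 4 Lower Bounds with the Critical Budget

We now consider arbitrary equilibria. We first deal with ties. We then add up inequalities saying that certain deviations are unprofitable, with weights chosen so that each inequality must be nearly tight. Finally, we show that this forces a new piece at every scale.

**Lemma 3.** *For $B\ge B^*$, an $\varepsilon$-equilibrium of $\mathcal G(q,B)$ is an $O(\varepsilon)$-equilibrium of the same game with all ties settled by a fair coin.*

In Lemmas 4 to 8, the budget is $B=B^*$, all ties are settled by a fair coin, and we fix an $\varepsilon$-equilibrium with $\varepsilon\ge0$. Let $e_i$ be the supremum of player $i$'s expected gain over all bids. Put
$$
m_i=\Pr[Z_i=0],\qquad \alpha_i=\max_{x\ge0}\,(G_{-i}(x)-x)\in[0,1].
$$
The maximum exists by upper semicontinuity.

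**Lemma 4.** *For every feasible $(z,x,y)$,*
$$
R_i(z,x,y):=e_{-i}+VH_i(z)-G_i(x)-qF_i(y)-(z-x-y)\ \ge\ 0 .
$$

For bookkeeping we use a second allocation of the items, called the *ranked outcome*. Draw $U_1,U_2$ uniformly from $[0,1]$, independently of each other and of the bids.

- If both players bid the corner, fair coins allocate the items.
- If exactly one does, he wins the main item and loses both side items.
- Otherwise higher bids win. A tie on the main item goes to the smaller $U_i$, and a tie on a side item goes to the larger $U_i$.

Let $\pi_i$ be the probability that player $i$ wins his favorite in the ranked outcome.

**Lemma 5.** *Given his bid and $U_i$, player $i$'s expected ranked gain is at most $e_i$. Moreover $e_i\ge-(1-r)m_{-i}/2$, $m_ie_i\le O(\varepsilon)$, and*
$$
e_1+e_2\le\sum_i\mathbb E[Z_i-X_i-Y_i]-V+2q+(1-q)(\pi_1+\pi_2)+O(\varepsilon). \tag{2}
$$

The term $(1-q)(\pi_1+\pi_2)$ is what separates the game from a zero-sum one. We bound it by sorting the bids into layers according to their distance from the corner, with geometrically decreasing weights.

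**Lemma 6.** *If $\xi_i\ge0$ and $0\le A_i\le\min\{1,\alpha_i+\xi_i\}$ for $i=1,2$, then*
$$
\pi_1+\pi_2\le\sum_i\left(\alpha_i+\mathbb E\max\{X_i,\xi_i\}+\frac{e_iA_{-i}}{2-q}\right)-\frac{A_1A_2}2+O(\varepsilon).
$$

Next we integrate $R_i$ along two paths. Fix $i$, drop it from the notation, and write $e=e_{-i}$ and $\alpha=\alpha_{-i}$. Let $\mathcal H,\mathcal F,\mathcal G$ be the integrals of $H,F,G$ from $0$.

The first path is the *ray* $((1+\theta)u,u,\theta u)$. For $0\le s\le1$, define
$$
\mathcal R(s)=\int_0^sR((1+\theta)u,u,\theta u)\,du,\qquad K(s)=\mathcal F(s)-\frac{\mathcal G(s)}2+\frac{es}{2-q}.
$$
Given $\xi\in(0,1/8]$, put
$$
T=\omega-\frac\xi2,\qquad h=\omega-\frac\alpha2,\qquad w=\omega-\frac{1-r}r\,\xi .
$$
The *outer path* starts on the ray at $u=\xi$ and runs for $0\le t\le T$ as follows.

- The coordinate $z$ equals $V(\xi/2+t)$, so it ends at $B$.
- The coordinate $x$ equals $\xi+t$ while $t<h-\xi$. From then on it equals a fixed maximizer of $G(x)-x$.
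- The coordinate $y$ moves from $\theta\xi$ to $\xi$ at speed $r$ and then continues at speed $1$, so it ends at $w$.

Let $W$ be the integral of $R$ along the outer path with respect to $t$, and put
$$
\Delta=K(\xi)+\tfrac12\mathcal R(\xi)+W+q\,\mathbb E(X-w)^++\mathbb E(Y-h)^+ .
$$

**Lemma 7.** *The outer path is feasible, and $K(s)\ge2K(\theta s)\ge0$ for $0\le s\le1$. Hence every term of $\Delta$ is nonnegative. With $c=\frac1{2r^2}-\frac1{2r}-\frac14$,*
$$
\begin{aligned}
&\mathbb E[Z-X-Y]+(1-q)\,\mathbb E\max\{X,\xi\}+\Delta\\
&\quad=e\left(\omega+\frac\xi{2-q}\right)+\frac V2-q-\frac{4-r}2d^2+\frac{d-\xi}2\,\alpha-\frac38\alpha^2-\frac{(1-r)^2}rd\xi+c\xi^2 .
\end{aligned} \tag{3}
$$

We now choose $\xi_i$ and $A_i$ so that the unknown payoffs $e_1,e_2$ cancel when these relations are added. At the critical budget the remaining terms are nonpositive.

**Lemma 8.** *Let $\xi_i=d-\nu\min\{\alpha_i,2d+\frac14\}$. Then $\nu/4\le\xi_i\le1/8$, and the corresponding quantities $\Delta_i$ satisfy*
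$$
\Delta_1+\Delta_2+\frac18\sum_i(\alpha_i-2d)^2=O(\varepsilon).
$$

So $K$ nearly vanishes at every point $\theta^k\xi$, and the ray is nearly optimal for the opponent. If $F$ and $G$ were affine across several scales, the first fact would give $F'\approx G'/2$, and the second would give $qF'\approx G'\gtrsim1$. These are incompatible, which leads to the main theorem.

**Theorem 2.** *Fix $q\in[4/5,1)$.*

1. *In no Nash equilibrium of $\mathcal G(q,B^*)$ does either player have finitely many pieces.*
2. *In every $\varepsilon$-equilibrium of $\mathcal G(q,B^*)$, each player needs $\Omega(\log(1/\varepsilon))$ pieces as $\varepsilon\downarrow0$.*
3. *In every Nash equilibrium of $\mathcal G(q,B)$, each player needs $\Omega(\log(1/(B-B^*)))$ pieces as $B\downarrow B^*$.*

Both rates match Theorem 1. For $\varepsilon=0$, Lemma 8 also determines the marginals.

**Theorem 3.** *For $q\in[4/5,1)$, every Nash equilibrium of $\mathcal G(q,B^*)$ has the marginals of Lemma 2 with $\Lambda=\infty$. In particular, each player's bid on each item has an unbounded density with infinitely many steps.*

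## 5 Conclusion and Future Works

Finitely many uniform pieces do not suffice for three items with asymmetric values, even with equal budgets and integer data. In our family, the number of pieces needed diverges logarithmically as the budget falls to $B^*$ and is infinite at $B^*$.

We have proved that infinitely many pieces are needed at only one budget for each $q$. Whether an open set of games can have equilibria, none of them with finitely many pieces, is not settled here. We have also not analyzed budgets below $B^*$.

# APPENDIX

## A Missing proofs in Section 3

**Proof of Lemma 1.** The formula for $\mu$ is at most $r^k$, decreases in $k$ and increases in $l$. So $\mu$ is nonincreasing.

With $n=k+l$, the formula equals $(r^k-\theta^n2^k)/(1-\theta^n)$. It also gives the correct boundary values, $1$ for $k=0$ and $0$ for $l=0$. Replacing $s$ by $qs$ or $s/q$ changes $k$ by $-1$ or $+1$ and preserves $n$. Both $\rho=r$ and $\rho=2$ solve $V=q/\rho+\rho$, which proves (1).

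Write $\mu_\Lambda$ to show the dependence on $\Lambda$. The numbers $s$ with a given $k\ge1$ form an interval of length $(1-q)q^{-k}$, on which $\mu_\infty=r^k$. Therefore
$$
\int_0^\infty\mu_\infty=2-q,\qquad \int_0^\infty\mu_\infty^2=\frac{4-q^2}{4-q},
$$
and $B(\infty)=B^*$. Clearly $B(1)=V$. Since $\mu_\Lambda\le\mu_\infty$, dominated convergence gives continuity.

Finally, $k+l\ge N$ on $(1,\Lambda)$, and $k\ge N$ for $s\ge\Lambda$. So $0\le\mu_\infty-\mu_\Lambda\le r^k\theta^{(N-k)^+}$ for $s>1$. As $2\theta<1$,
$$
\int_0^\infty(\mu_\infty-\mu_\Lambda)\le\sum_{k\ge1}2^{-k}\theta^{(N-k)^+}=O(2^{-N}).
$$
The same order holds for the squares, and $I\ge1$. This gives the last claim. ∎

**Proof of Lemma 2.** A change of variable gives $y(s)=\frac1I\int_s^\infty\mu(u)\mu(u/q)\,du$. Hence
$$
z(s)-x(s)-y(s)=\frac1I\int_s^\infty\mu(u)\big[V\mu(u)-q\mu(qu)-\mu(u/q)\big]\,du .
$$
The integrand vanishes for $u>1$ by (1), and it is positive for $u\le1$ because $V>1+q$. Also $z(0)=B(\Lambda)$. So all bids are feasible, and those with $s\ge1$ exhaust the budget.

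Let $M(s)=\frac1I\int_s^\infty\mu$. For $0<s<\Lambda$, the marginals satisfy $H(z(s))=F(x(s))=M(s)$ and $G(x(s))=M(qs)$. Away from breakpoints,
$$
VH'(z(s))=G'(x(s))=\frac1{\mu(s)},\qquad qF'(x(s))=\frac1{\mu(qs)} . \tag{4}
$$
Thus $F$ and $G$ are concave on $[0,\infty)$. The number $\lambda=1/\mu(s)\ge1$ is a supergradient of $G$ at $x(s)$ and of $qF$ at $y(s)$. This remains true when $y(s)=0$, since then $s\ge q\Lambda$ and all slopes of $qF$ are at most $\lambda$.

The expected gain of a bid is at most
$$
\Gamma(z,x,y)=z-x-y-VH(z)+G(x)+qF(y).
$$
Equality holds for the prescribed bids, which tie with probability zero. By (4), the derivative of $\Gamma$ along these bids is $(1-\lambda)(z'-x'-y')=0$. So they all have the same gain $\Gamma_0$. For any feasible $(z(s),x,y)$,
$$
\Gamma(z(s),x,y)\le\Gamma_0+(\lambda-1)\big(x+y-x(s)-y(s)\big)\le\Gamma_0,
$$
because either $\lambda=1$ or $x(s)+y(s)=z(s)$. The function $\Gamma$ is continuous on the feasible set, so the bound also holds for $z=0$ and $z=B(\Lambda)$. ∎

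**Proof of Theorem 1.** Part 1 is Lemma 2 with $\Lambda=\infty$.

For part 2, condition that strategy on $s\le q^{-k}$. The result has $k+2$ pieces and lies within total variation distance $\nu2^{-k}$ of the original. Utilities are bounded, so we obtain an $O(2^{-k})$-equilibrium.

For part 3, continuity gives a finite $\Lambda$ with $B(\Lambda)=B$. By Lemma 1, $N\le\log_2(1/(B-B^*))+O(1)$. The functions $\mu(s)$, $\mu(qs)$ and $\mu(s/q)$ have $O(N+1)$ jumps. Between consecutive jumps, $s$ has constant density and the bid is affine in $s$, which gives one piece. ∎

## B Missing proofs in Section 4

**Proof of Lemma 3.** The two rules differ only when both players bid $q$ on a side item. The original rule then awards the item to the player who values it at $1$.

Under that rule, the bid $y=q$ earns $-q\Pr[X_{-i}\ge q]$ on its item, while $y=0$ earns at least $0$. Hence $q\Pr[Y_i=X_{-i}=q]\le\varepsilon$, and changing the rule changes expected utilities by $O(\varepsilon)$.

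Under the fair coin, $y=q$ is still no better than $y=0$, and a bid with $y\ne q$ earns no more than before. So the best-response values do not increase. ∎

**Proof of Lemma 4.** If $z<B$, let player $-i$ bid $(z+2\delta,x+\delta,y+\delta)$. As $\delta\downarrow0$, his expected gain tends to $e_{-i}-R_i(z,x,y)$, and this limit is at most $e_{-i}$.

If $z=B$, first replace any side bid above $1$ by $0$, which decreases $R_i$. Since $B>2$, the bid $(B,x+\delta,y+\delta)$ is then feasible for small $\delta$. Its limiting gain is at least $e_{-i}-R_i(B,x,y)$. ∎

**Proof of Lemma 5.** Fix a bid of player $i$ with $z>0$. Its expected ranked gain is affine in $U_i$. At $U_i=1$ it equals $e_i-R_{-i}(z,x,y)$. At $U_i=0$ it is at most $\lim_{\lambda\uparrow1}\big(e_i-R_{-i}(\lambda z,\lambda x,\lambda y)\big)$. Both are at most $e_i$ by Lemma 4.

The expected ranked gain of the corner is $m_{-i}(1+q-V)/2=-(1-r)m_{-i}/2$. This is at most its true expected gain, and so at most $e_i$. The first two claims follow.

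After averaging over $U_1,U_2$, the ranked and true winning probabilities differ only in ties at zero between a corner bid and a non-corner bid. Let $b_i\ge0$ be the expected amount that this change adds to player $i$'s gain from non-corner bids. His true expected gain plus $b_i$ is at most $e_i$ by the first claim, so $b_i\le\varepsilon$. His opponent loses at most $b_i/q$ in these ties. Hence each player's expected ranked gain is at least $e_i-O(\varepsilon)$.

Adding these two bounds gives (2). Since the conditional shortfalls from $e_i$ are nonnegative, we also get $m_i\big(e_i+(1-r)m_{-i}/2\big)=O(\varepsilon)$, and so $m_ie_i\le O(\varepsilon)$. ∎

**Proof of Lemma 6.** All wins and losses refer to the ranked outcome. Put
$$
\hat A_i=\max\{A_i,m_{-i}\},\qquad a_i=\hat A_i-m_{-i},\qquad \hat e_i=e_i+(1-r)m_{-i}.
$$
Lemma 5 gives $\hat e_i\ge0$. Since $\alpha_i\ge G_{-i}(0)\ge m_{-i}$, we have $\hat A_i\le\min\{1,\alpha_i+\xi_i\}$.

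*Step 1: the layers.* Order the pairs $(Z_i,U_i)$ lexicographically. For a cutoff $\kappa$ common to both players, let $\mathcal E_i(\kappa)$ be the event that $Z_i>0$ and $(Z_i,U_i)\le\kappa$. As $\kappa$ increases, its probability rises without jumps from $0$ to $1-m_i\ge a_{-i}$.

Set $\bar t_{ik}=2^{-k-1}a_{-i}$ for $k\ge-1$. For $k\ge0$, take the first cutoff at which one of the two probabilities reaches its target $\bar t_{ik}$. Call the resulting events $\mathcal E_{ik}$ and their probabilities $t_{ik}$. Also set $t_{i,-1}=a_{-i}$. Then $\delta_{ik}=\bar t_{ik}-t_{ik}$ satisfies
$$
\delta_{ik}\ge0,\qquad \delta_{1k}\delta_{2k}=0,\qquad \delta_{i,-1}=0. \tag{5}
$$

*Step 2: a weighted sum.* Let $p_{ik}$ be the probability that $\mathcal E_{ik}$ occurs, $Z_{-i}>0$, and player $i$ wins his favorite. Define $p'_{ik}$ in the same way for his other side item.

Apply the first claim of Lemma 5 on $\mathcal E_{ik}$, drop the term $Z_i-X_i-Y_i\ge0$, and add over $i$. Meeting an opponent at the corner contributes $-(1-r)m_{-i}t_{ik}$. If $\mathcal E_{ik}$ occurs and player $i$ loses the main item to a non-corner bid, then $\mathcal E_{-i,k}$ also occurs. So the probabilities of such losses add up to $t_{1k}t_{2k}$, and
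$$
\sum_i(p_{ik}+qp'_{ik})\le Vt_{1k}t_{2k}+\sum_i\hat e_it_{ik}. \tag{6}
$$
When $\mathcal E_{i,k+1}$ and $\mathcal E_{-i,k}$ both occur, someone wins player $i$'s favorite. Thus $p_{i,k+1}+p'_{-i,k}\ge t_{i,k+1}t_{-i,k}$. Multiplying (6) by $q^k$ and summing over $k\ge0$ gives
$$
\sum_i(p_{i0}-a_it_{i0})\le J(t)+\sum_{k\ge0}q^k\sum_i\hat e_it_{ik},
$$
where
$$
J(t)=\sum_{k\ge0}q^k\big(Vt_{1k}t_{2k}-t_{1k}t_{2,k-1}-t_{2k}t_{1,k-1}\big).
$$

Expand $J(\bar t-\delta)$. The terms linear in $\delta$ vanish because $V\bar t_{ik}=\bar t_{i,k-1}+q\bar t_{i,k+1}$. The quadratic terms are nonpositive by (5). Hence
$$
J(t)\le J(\bar t)=a_1a_2\,\frac{V-4}{4-q}=-\frac{a_1a_2}2 .
$$
Using $\hat e_i\ge0$ and $t_{ik}\le\bar t_{ik}$, we obtain
$$
\sum_i(p_{i0}-a_it_{i0})\le-\frac{a_1a_2}2+\sum_i\frac{\hat e_ia_{-i}}{2-q}. \tag{7}
$$

*Step 3: the remaining bids.* The corner contributes $m_1m_2/2$ to $\pi_i$, and $\mathcal E_{i0}$ contributes $p_{i0}+m_{-i}t_{i0}$. Any other bid wins the favorite with probability at most $G_{-i}(X_i)\le\alpha_i+\max\{X_i,\xi_i\}$. The last expression is always at least $\hat A_i$. Therefore
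$$
\pi_i-\alpha_i-\mathbb E\max\{X_i,\xi_i\}\le\frac{m_1m_2}2-\hat A_im_i+p_{i0}-a_it_{i0}.
$$
Add over $i$, and use (7) and $(1-r)/(2-q)=1/2$. The sum of the right sides is at most
$$
-\frac{\hat A_1\hat A_2}2+\sum_i\frac{e_i\hat A_{-i}}{2-q}-\left(\frac{m_1m_2}2+\sum_i\frac{e_im_i}{2-q}\right).
$$
The bracket is nonnegative because $e_i\ge-(1-r)m_{-i}/2$. Finally, $0\le\hat A_{-i}-A_{-i}\le m_i$ and $m_ie_i\le O(\varepsilon)$. So replacing $\hat A$ by $A$ costs at most $O(\varepsilon)$. ∎

**Proof of Lemma 7.** *Feasibility.* We have $\xi<3/8\le h\le\omega$, so $0<h-\xi<T$. The coordinate $y$ reaches $\xi$ at time $(1-\theta)\xi/r<T$. Along the outer path, $z-y\ge\xi+(1+r)t$. So the unused budget $z-x-y$ is at least $rt$ while $t<h-\xi$. Afterwards $x\le1-\alpha$, and the unused budget is at least
$$
h+r(h-\xi)-(1-\alpha)\ge\frac75\left(\frac78-\frac\alpha2\right)-\frac1{20}-1+\alpha>\frac16 .
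$$

*The function $K$.* Direct integration gives
$$
\mathcal R(s)=es+2\mathcal H((1+\theta)s)-\mathcal G(s)-4\mathcal F(\theta s).
$$
The budget constraint $X+Y\le Z$ implies $((1+\theta)s-Z)^+\le(s-X)^++(\theta s-Y)^+$. Taking expectations,
$$
D(s):=\mathcal F(s)+\mathcal G(\theta s)-\mathcal H((1+\theta)s)\ge0 .
$$
Substitution shows that $K(s)-2K(\theta s)=D(s)+\mathcal R(s)/2\ge0$. Iterating gives $K(s)\ge2^kK(\theta^ks)$. The right side tends to $0$, because $|K(s)|=O(s)$ and $2\theta<1$. Hence $K\ge0$.

*The identity.* Let $z_0=V\xi/2=(1+\theta)\xi$. Integrating each coordinate along the outer path gives
$$
\begin{aligned}
W={}&eT+\mathcal H(B)-\mathcal H(z_0)-\frac{B^2-z_0^2}{2V}\\
&-\mathcal G(h)+\mathcal G(\xi)+\frac{h^2-\xi^2}2-\alpha(T-h+\xi)\\
&-2\big(\mathcal F(\xi)-\mathcal F(\theta\xi)\big)+\frac{(1-\theta^2)\xi^2}q-q\big(\mathcal F(w)-\mathcal F(\xi)\big)+\frac{w^2-\xi^2}2 .
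\end{aligned}
$$
We also have
$$
\begin{gathered}
\mathbb EZ=B-\mathcal H(B),\qquad \mathbb E\max\{X,\xi\}=\mathbb EX+\mathcal F(\xi),\\
\mathbb EX=w-\mathcal F(w)+\mathbb E(X-w)^+,\qquad \mathbb EY=h-\mathcal G(h)+\mathbb E(Y-h)^+ .
\end{gathered}
$$
Insert these into the left side of (3). All terms in $\mathcal H,\mathcal F,\mathcal G$ cancel, leaving
$$
e\left(\omega+\frac\xi{2-q}\right)-\alpha\left(\omega+\frac\xi2-h\right)+B-\frac{B^2}{2V}-h+\frac{h^2}2-qw+\frac{w^2}2+\left(\frac1q-\frac34\right)\xi^2 .
$$
Substituting $h$, $w$, $B=V(1-d)$ and $\omega-q=(1-r)d$ gives (3). ∎

**Proof of Lemma 8.** Put $\alpha^*=2d$, $\xi^*=rd/(1-r)$ and $A^*=2\nu$. Then
$$
\alpha^*+\xi^*=A^*,\qquad \xi^*+\nu\alpha^*=d,\qquad \xi^*/\nu=2r/(2-r)\ge1/2 .
$$
Let $\gamma_i=\alpha_i-\alpha^*$ and $\tilde\gamma_i=\min\{\gamma_i,1/4\}$. Then $\xi_i=\xi^*-\nu\tilde\gamma_i$, which lies in $[\nu/4,d]$. Choose
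$$
A_i=\alpha^*+\tilde\gamma_i+\xi_i=A^*+(1-\nu)\tilde\gamma_i .
$$
We have $0\le A_i\le\alpha_i+\xi_i$ and $A_i\le1/3+1/4$, so Lemma 6 applies.

Insert Lemma 6 into (2), and then use (3) for both players. Since $1/(2-q)=1-\nu$, the result is
$$
\Delta_1+\Delta_2\le\sum_ie_{-i}\big[-d+(1-\nu)\xi_i+\nu A_i\big]+Q+O(\varepsilon),
$$
where
$$
Q=-(4-r)d^2-\frac{1-q}2A_1A_2+\sum_i\left[\Big(\frac52-r\Big)d\alpha_i-\frac38\alpha_i^2-\frac{\alpha_{-i}\xi_i}2-\frac{(1-r)^2}rd\xi_i+c\xi_i^2\right].
$$
The coefficient of each $e_{-i}$ is zero by the choice of $\xi_i$ and $A_i$.

Regard $Q$ as a quadratic polynomial in the six variables $\alpha_i,\xi_i,A_i$. We use the identities
$$
2c\xi^*=\frac dr-\frac{\xi^*}2,\qquad (1-q)\nu=(1-r)d-\frac{\xi^*}2 .
$$
At the starred point, the sum over $i$ in $Q$ equals $(6-2r)d^2-d\xi^*-\xi^{*2}/2$, and $\frac{1-q}2A^{*2}=(2-r)d^2-d\xi^*-\xi^{*2}/2$. So $Q=0$ there. At the same point,
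$$
\frac{\partial Q}{\partial\alpha_i}=\frac{\partial Q}{\partial\xi_i}=-\frac{\partial Q}{\partial A_i}=(1-q)\nu .
$$
The exact Taylor expansion is therefore
$$
Q=\sum_i\left[(1-q)\nu(\gamma_i-\tilde\gamma_i)-\frac38\gamma_i^2+\frac\nu2\gamma_{-i}\tilde\gamma_i+c\nu^2\tilde\gamma_i^2\right]-\frac{(1-q)(1-\nu)^2}2\tilde\gamma_1\tilde\gamma_2 .
$$
Now $\gamma_i-\tilde\gamma_i\le\gamma_i^2$, $|\tilde\gamma_i|\le|\gamma_i|$, $1-q\le1/5$, $\nu\le1/6$ and $0<c\le13/8$. Hence
$$
Q\le\left(\frac1{30}-\frac38+\frac1{12}+\frac{13}{288}+\frac1{20}\right)(\gamma_1^2+\gamma_2^2)\le-\frac18(\gamma_1^2+\gamma_2^2).
$$
This proves the lemma. ∎

**Proof of Theorem 2.** By Lemma 3, it suffices to prove parts 1 and 2 for fair coins. Fix a player and let $\xi\ge\nu/4$ be as in Lemma 8. Lemmas 7 and 8 give
$$
\mathcal R(\xi)=O(\varepsilon),\qquad 0\le K(\theta^k\xi)\le K(\xi)=O(\varepsilon)\quad(k\ge0).
$$

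Let $s=\theta^k\xi$, and suppose that $F$ and $G$ are affine on $[\theta^2s,2s]$, with slopes $f$ and $g$. On this interval $K$ is quadratic with $K''=f-g/2$. Its values at $\theta^2s$, $\theta s$ and $s$ are $O(\varepsilon)$, so
$$
|f-g/2|=O(\varepsilon/s^2). \tag{8}
$$
Some $u\in[s/2,s]$ satisfies $R((1+\theta)u,u,\theta u)=O(\varepsilon/s)$. Put $\rho=\theta s/4$. Moving the amount $\rho$ from $y$ to $x$ decreases $R$ by $(g-qf)\rho$. Lowering $x$ by $\rho$ decreases $R$ by $(1-g)\rho$. Both new bids are feasible, and their side bids lie in $[\theta^2s,2s]$. By Lemma 4,
$$
g-qf\le O(\varepsilon/s^2),\qquad 1-g\le O(\varepsilon/s^2). \tag{9}
$$
Since $(1-r)g=(g-qf)+q(f-g/2)$, relations (8) and (9) imply $1\le O(\varepsilon/s^2)$.

So there is a constant $C$ such that, whenever $\theta^{2k}>C\varepsilon$, the functions $F$ and $G$ are not both affine on $[\theta^{k+2}\xi,2\theta^k\xi]$. These intervals are disjoint for $k=0,3,6,\dots$

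If the strategy has $n$ pieces, then $F$ and $G$ are affine on every interval that avoids the side bids at the endpoints of the pieces. There are at most $4n$ such numbers. Thus $4n$ is at least the number of nonnegative multiples $k$ of $3$ with $\theta^{2k}>C\varepsilon$. This number is infinite for $\varepsilon=0$ and is $\Omega(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$. Parts 1 and 2 follow.

For part 3, Lemma 3 shows that a Nash equilibrium of $\mathcal G(q,B)$ is also one under fair coins. Multiply all actual bids by $B^*/B$. This is a bijection between the two strategy spaces. It preserves allocations and numbers of pieces, and it lowers each total payment by at most $B-B^*$. The image is therefore a $(B-B^*)$-equilibrium at budget $B^*$ under fair coins, and the bound just proved applies. ∎

**Proof of Theorem 3.** Apply Lemmas 3 and 8 with $\varepsilon=0$, and fix a player. Then $\xi=\xi^*$, $h=w=1-2d$, and every term of $\Delta$ vanishes. In particular $F(w)=G(h)=1$. By right-continuity, $R=0$ on the ray for $0\le u<\xi$ and on the outer path for $0\le t<T$. We show that these facts determine $F$, $G$ and $H$.

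*Large side bids.* For each $t_0>0$, the unused budget on the outer path is bounded away from zero on $[t_0,T)$. Since $R\ge0$, the current $y$ maximizes $qF(y)-y$ among all affordable values, and these include a neighborhood of it. So $qF(y)-y$ is constant on $[\theta\xi,w)$, and $F$ has no jump at $w$. The same argument applies to $G$. Hence
$$
F(y)=1-\frac{w-y}q\ \text{ on }[\theta\xi,w],\qquad G(x)=1-(h-x)\ \text{ on }[\xi,h].
$$

*Small side bids.* Let $\tilde F(u)=4F(\theta u)$. Moving money between the side items at a point of the ray gives
$$
G(u+\theta\delta)+\theta\tilde F(u-\delta)\le G(u)+\theta\tilde F(u)\qquad(0<u<\xi,\ -u/\theta\le\delta\le u).
$$
Letting $u\uparrow\xi$ with $u+\theta\delta=\xi$ or $u-\delta=\xi$ shows that neither $G$ nor $\tilde F$ jumps at $\xi$.

For small $\delta$, the inequality is preserved on compact subintervals of $(0,\xi)$ when both functions are convolved with a narrow smooth probability density. For the smoothed functions, the first-order and second-order conditions at $\delta=0$ give $G'=\tilde F'$ and $G''\le0$. Passing to the limit, $G$ is concave and $\tilde F-G$ is constant on $(0,\xi]$. In particular, $F$ and $G$ are continuous on $(0,\infty)$.

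By Lemma 7, $K$ is nonnegative and vanishes at every $\theta^k\xi$. So $K'=F-G/2+e/(2-q)$ vanishes at these points too. Suppose that $F$ is affine on $[\theta^{k+1}\xi,\theta^k\xi]$, as we know it is for $k=0$. Then $K'$ is convex on this interval, vanishes at both ends and has integral zero. It is therefore identically zero, and $G'=2F'$ there. The identity $\tilde F'=G'$ now shows that $F$ is affine on the next interval, with its slope multiplied by $2/q$.

By induction, $F$ and $G$ are determined on $(0,\infty)$, and by right-continuity at $0$.

*The main item.* The equation $K'(\xi)=0$ determines $e$. Then $R=0$ along the two paths determines $H$ on $[0,B)$.

All Nash equilibria therefore have the same marginals, which must be those of Lemma 2 with $\Lambda=\infty$. By (4), each of their densities takes values proportional to $r^{-k}$ for all $k\ge0$. ∎
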